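# On the accuracy of maximum likelihood estimation in Gaussian graphical models with low colouring number

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimator in a Gaussian graphical model exists once the number of observations reaches the colouring number of the graph. We show that three times as many observations make it accurate. For any correctly specified graph, the likelihood ratio statistic is then at most of order $m\log(2\kappa)$, with an exponential tail, where $m$ is the number of parameters and $\kappa$ the condition number of the true covariance matrix. For planar graphs of any size this requires eighteen observations. The logarithm cannot be removed. If $\kappa$ is bounded and the sample size $n$ exceeds a multiple of the colouring number plus the logarithm of the dimension, both Kullback–Leibler divergences between estimate and truth are $O(m/n)$ with high probability. Under a stronger condition, involving the maximal degree, we also identify the constant.

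## 1. Introduction

A sparse Gaussian graphical model can be fitted with far fewer observations than variables. The number needed for the maximum likelihood estimator to exist has been studied at least since Buhl (1993); see Bernstein (2026) for a survey. It is at most the colouring number $\operatorname{col}(\mathcal G)$ of the graph (Ben-David, 2015; Gross & Sullivant, 2018). Højsgaard & Lauritzen (2024) made this bound constructive, and fitted grids with 4,000 variables to 102 observations.

Existence does not say whether such an estimate is close to the truth. For decomposable graphs, explicit formulae answer the question (Lauritzen, 1996, Ch. 5). For other graphs, general likelihood theory needs at least as many observations as parameters (Portnoy, 1988; Ostrovskii & Bach, 2021), and the grid just mentioned has nearly 12,000 parameters.

This article shows that the colouring number also controls accuracy. Suppose that the model is correct and has $d$ variables and $m$ parameters, and that the true covariance matrix has condition number $\kappa$. Let $\Lambda$ be the likelihood ratio statistic for the true parameter, so that $\Lambda/n$ is the Stein loss of the estimator. Our main result, Theorem 1, is that
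$$
\operatorname{pr}(\Lambda>t)\le (C\kappa)^{m/2}e^{-t/24}\qquad\text{whenever } n\ge3\operatorname{col}(\mathcal G),
$$
where $C$ is an absolute constant. The condition on $n$ involves neither $d$, $\kappa$ nor the maximal degree $\Delta$. Theorem 2 bounds both Kullback–Leibler divergences by a multiple of $\kappa^2m/n$, with high probability, when $n$ exceeds a multiple of $\kappa^2\{\operatorname{col}(\mathcal G)+\log d\}$. Theorem 3 shows that both are asymptotic to $m/(2n)$ when $m\to\infty$ and $n$ is large compared with $\kappa^4(\Delta+\log d)$. Two examples show that $\Lambda$ can be of order $m\log\kappa$, and that $\Delta$ cannot be replaced by the colouring number in Theorem 3.

The closest earlier results we know of for general graphs concern other estimators. Rothman et al. (2008) treat a penalized estimator under eigenvalue bounds, with $n$ large compared with the number of edges times $\log d$. Ravikumar et al. (2011), whose proof analyses the penalized estimator restricted to the true graph, need $n$ of order $\Delta^2\log d$ together with row sum bounds on the covariance matrix and the inverse Fisher information. Devroye et al. (2020) find the minimax rate $\min\{1,(m/n)^{1/2}\}$ in total variation, which is informative when $n>m$. Finite-sample likelihood ratios in logistic regression are studied by Chardon et al. (2026). Our results assume no incoherence, row sum or correlation decay condition.

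## 2. The likelihood ratio in Gaussian graphical models

Let $\mathcal G=(V,E)$ be a simple graph with $V=\{1,\dots,d\}$, and put $m=d+|E|$. Write $\mathbb S(\mathcal G)$ for the $m$-dimensional space of symmetric matrices whose off-diagonal entries vanish outside $E$. The model $\mathcal M$ consists of the positive definite $\Sigma$ with $K=\Sigma^{-1}\in\mathbb S(\mathcal G)$.

We observe $S=XX^\top/n$, where the $n$ columns of $X$ are independent $N_d(0,\Sigma_0)$ and $\Sigma_0=K_0^{-1}\in\mathcal M$. If the mean is estimated, $n$ should be read as the degrees of freedom.

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with $\|A\|_F$ for the corresponding norm and $\|A\|$ for the spectral norm. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. For positive definite $A,B$, let
$$
D(A,B)=\operatorname{tr}(AB^{-1})-\log\det(AB^{-1})-d=\sum_i\phi(\lambda_i),\qquad \phi(x)=x-1-\log x,
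$$
where the $\lambda_i$ are the eigenvalues of $AB^{-1}$. This is twice the Kullback–Leibler divergence of $N_d(0,A)$ from $N_d(0,B)$, and it is unchanged when the same congruence is applied to both arguments. We shall use
$$
D(A,B)+D(B,A)=\langle B^{-1}-A^{-1},A-B\rangle=\sum_i(\lambda_i-1)^2/\lambda_i. \tag{1}
$$

The log-likelihood ratio of $\Sigma\in\mathcal M$ against $\Sigma_0$ is $ng(S,\Sigma)/2$, where
$$
g(A,\Sigma)=\log\det(K\Sigma_0)-\langle K-K_0,A\rangle=-D(\Sigma_0,\Sigma)-\langle K-K_0,A-\Sigma_0\rangle. \tag{2}
$$
This is affine in $A$ and depends only on the entries of $A$ on the diagonal and the edges. For positive definite $A$,
$$
g(A,\Sigma)=D(A,\Sigma_0)-D(A,\Sigma). \tag{3}
$$
For each positive definite $T$, exactly one $\hat T\in\mathcal M$ agrees with $T$ on the diagonal and the edges, and it maximizes $g(T,\cdot)$ (Lauritzen, 1996, Ch. 5). The likelihood ratio statistic is
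$$
\Lambda=n\sup_{\Sigma\in\mathcal M}g(S,\Sigma).
$$
When the maximum likelihood estimate $\hat\Sigma$ exists, it agrees with $S$ on the diagonal and the edges, so $\Lambda=nD(\hat\Sigma,\Sigma_0)$.

The colouring number $k=\operatorname{col}(\mathcal G)$ is the least integer for which the vertices can be ordered so that each has fewer than $k$ earlier neighbours. We number them in such an order, which is the reverse of the one used by Højsgaard & Lauritzen (2024). Let $c(v)$ consist of $v$ and its earlier neighbours, and let $a_v=|c(v)|$. Then
$$
a_v\le k,\qquad \sum_v a_v=m.
$$
For symmetric $A$, let $A_{c(v)}$ be the principal submatrix on $c(v)$. The vector $\pi(A)=(A_{c(v),v})_{v\in V}\in\mathbb R^m$ lists the entries of $A$ on the diagonal and the edges.

Finally, let $\kappa=\kappa(\Sigma_0)$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_0$. The model and the losses are invariant under rescaling of the variables, so all our bounds also hold with the condition number of the correlation matrix. In Sections 3 and 4 we scale so that
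$$
I\preceq\Sigma_0\preceq\kappa I. \tag{4}
$$

## 3. A bound based on mixing over the model

### 3.1. Reducing the problem to prior mass

A likelihood ratio averaged over a prior has expectation one. This is the basis of the method of mixtures (Robbins, 1970); see also Barron & Cover (1991). By convexity, the prior need only be examined near one level set of the divergence.

**Lemma 1.** *Let $0<r<R$ and $b>0$, and let $\mu$ be a measure on $\mathcal M$ of total mass at most one. Suppose that $\mu\{\Sigma':D(\Sigma,\Sigma')\le r\}\ge b$ for every $\Sigma\in\mathcal M$ with $D(\Sigma,\Sigma_0)=R$. Then*
$$
\operatorname{pr}(\Lambda>nR)\le b^{-1}e^{-n(R-r)/2}.
$$

*Proof.* Suppose that $\Lambda>nR$, and put $S_u=(1-u)\Sigma_0+uS$. The function $u\mapsto\sup_{\Sigma}g(S_u,\Sigma)$ is convex. It is finite, and hence continuous, on an open interval containing $[0,1)$, where $S_u$ is positive definite. It vanishes at zero and exceeds $R$ for $u$ near one, so it equals $R$ at some $u\in(0,1)$. Then $\Sigma=\hat S_u$ satisfies $D(\Sigma,\Sigma_0)=R$.

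If $D(\Sigma,\Sigma')\le r$, then (2) and (3) give
$$
R-r\le g(\Sigma,\Sigma')=g(S_u,\Sigma')=(1-u)g(\Sigma_0,\Sigma')+ug(S,\Sigma')\le ug(S,\Sigma').
$$
Thus $g(S,\Sigma')\ge R-r$. On the event $\Lambda>nR$, the integral $\int e^{ng(S,\Sigma')/2}\,d\mu(\Sigma')$ is therefore at least $be^{n(R-r)/2}$. Its expectation is at most one, and Markov's inequality gives the result. ∎

### 3.2. Choosing a neighbourhood

The relevant values of $R$ are of order $m/n$, which may be very large. An ellipsoid of radius $R^{1/2}$ in the Fisher metric then extends far outside the parameter space. We use a one-sided neighbourhood instead.

Fix $\Sigma\in\mathcal M$ with $D(\Sigma,\Sigma_0)=R>0$. Choose $P$ such that $\Sigma_0=PP^\top$ and $\Sigma=P\operatorname{diag}(\sigma_i)P^\top$, and define
$$
\gamma_i=\min(\sigma_i,2),\qquad Q=P\operatorname{diag}(\gamma_i^{1/2}),\qquad\Gamma=QQ^\top.
$$
Then $\Gamma\preceq\Sigma$, $\Gamma\preceq2\Sigma_0$ and $D(\Gamma,\Sigma_0)\le R$. With $\varepsilon=1/60$, introduce the compact convex sets of symmetric matrices
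$$
\mathcal A=\{A+B:\ \|A\|\le1,\ \|A\|_F^2\le R,\ B\succeq0,\ \operatorname{tr}B\le R\},\qquad
\mathcal T=\Sigma+\varepsilon Q\mathcal AQ^\top.
$$

**Lemma 2.** *Every $T\in\mathcal T$ is positive definite and satisfies:*

*(a) $D(\Sigma,\hat T)\le2\varepsilon R$;*

*(b) $D(T,\Sigma_0)\le(1+6\varepsilon)R$;*

*(c) $T\preceq Q(2I+B_1)Q^\top$ for some $B_1\succeq0$ with $\operatorname{tr}B_1\le2R$.*

*Proof.* Write $T=\Sigma+\varepsilon Q(A+B)Q^\top$. Since $\Sigma^{-1/2}Q$ is a contraction,
$$
\Sigma^{-1/2}T\Sigma^{-1/2}=I+\varepsilon A'+\varepsilon B',
$$
where $A',B'$ obey the same constraints as $A,B$. In particular, $T$ is positive definite.

For (a), let $K'=\Sigma^{1/2}\hat T^{-1}\Sigma^{1/2}$ have eigenvalues $\lambda_i$, and put $J=D(\Sigma,\hat T)+D(\hat T,\Sigma)$. As $\hat T^{-1}-\Sigma^{-1}\in\mathbb S(\mathcal G)$, identity (1) gives
$$
J=\sum_i(\lambda_i-1)^2/\lambda_i=\langle\hat T^{-1}-\Sigma^{-1},\Sigma-T\rangle=\varepsilon\langle I-K',A'+B'\rangle.
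$$
Here $\langle I-K',B'\rangle\le\operatorname{tr}B'\le R$. Working in an eigenbasis of $K'$, we also have
$$
\langle I-K',A'\rangle\le\sum_{\lambda_i>2}(\lambda_i-1)+\Big\{R\sum_{\lambda_i\le2}(\lambda_i-1)^2\Big\}^{1/2}\le2J+(2RJ)^{1/2}\le3J+R/2.
$$
Hence $J\le3\varepsilon J+3\varepsilon R/2$, so $J\le2\varepsilon R$.

For (b), direct expansion yields
$$
D(T,\Sigma_0)=R+D(T,\Sigma)+\varepsilon\sum_ih_i(A+B)_{ii},\qquad h_i=\gamma_i(1-1/\sigma_i).
$$
Monotonicity of the determinant, and the inequality $\phi(1+x)\le x^2$ for $|x|\le1/2$, give
$$
D(T,\Sigma)\le\varepsilon\operatorname{tr}B'+\varepsilon^2\|A'\|_F^2\le2\varepsilon R.
$$
We have $h_i\le2$. Also $h_i^2\le4\phi(\sigma_i)$, because $\phi(x)\ge(x-1)^2/\{2\max(x,1)\}$. Thus $\sum h_iB_{ii}\le2R$ and $\sum h_iA_{ii}\le2R$, which proves (b).

For (c), note that $\Sigma=Q(I+B_0)Q^\top$ with $B_0=\operatorname{diag}\{(\sigma_i/2-1)_+\}$. Since $(x/2-1)_+\le\phi(x)$, we have $\operatorname{tr}B_0\le R$. Take $B_1=B_0+\varepsilon B$. ∎

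### 3.3. Bounding its volume

We need the inequality of Rogers & Shephard (1957): a convex body $\mathcal C\subset\mathbb R^m$ satisfies $\operatorname{vol}(\mathcal C-\mathcal C)\le4^m\operatorname{vol}(\mathcal C)$. It shows that little volume is lost by making the neighbourhood one-sided.

Let $\Gamma=LL^\top$ be the Cholesky factorization, with $L$ lower triangular, and put $\tau_v=L_{vv}^2$.

**Lemma 3.** *For every $T\in\mathcal T$,*
$$
\operatorname{vol}\pi(\mathcal T)\ge(cR/m)^{m/2}\prod_v\tau_v^{a_v/2}(\det T_{c(v)})^{1/2}.
$$

*Proof.* Write $T=QW^2Q^\top$ with $W$ positive definite, and define the linear map
$$
\Psi:\mathbb R^{d\times d}\to\mathbb R^m,\qquad\Psi(Z)=\pi\{Q(ZW+WZ^\top)Q^\top\}.
$$
Split $W=W_1+W_2$, where $W_1$ is obtained by truncating the eigenvalues of $W$ at $\sqrt2$. By Lemma 2(c) and Weyl's monotonicity theorem, the eigenvalues $w_i$ of $W$ satisfy
$$
\|W_2\|_F^2\le\sum_i(w_i^2-2)_+\le2R.
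$$

Suppose that $\|Z\|_F^2\le R$. Then $ZW_1+W_1Z^\top$ has Frobenius norm at most $3R^{1/2}$, and $ZW_2+W_2Z^\top$ has trace norm at most $3R$. The set $\mathcal A-\mathcal A$ contains every symmetric matrix of trace norm at most $R$. It also contains every symmetric matrix of Frobenius norm at most $R^{1/2}$, as is seen by separating the eigenvalues in $[-1,1]$ from the others. Therefore
$$
\Psi\{Z:\|Z\|_F^2\le R\}\subseteq(6/\varepsilon)\{\pi(\mathcal T)-\pi(\mathcal T)\}. \tag{5}
$$
The left side is an ellipsoid. The unit ball in $\mathbb R^m$ contains a cube of side $2m^{-1/2}$, so the ellipsoid has volume at least $(4R/m)^{m/2}\det(\Psi\Psi^*)^{1/2}$.

To bound the determinant, take $h=(h_v)_{v\in V}$ with $h_v\in\mathbb R^{c(v)}$. Let $H\in\mathbb S(\mathcal G)$ satisfy $h^\top\pi(A)=\langle H,A\rangle$ for all symmetric $A$. Thus $H$ carries the entries of $h$, halved off the diagonal. Then $\Psi^*h=2Q^\top HQW$, and
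$$
\|\Psi^*h\|_F^2=4\operatorname{tr}(H\Gamma HT)=4\|T^{1/2}HL\|_F^2.
$$
If $h_u=0$ for all $u>v$, then $H$ is supported on $\{1,\dots,v\}^2$. Column $v$ of $HL$ is then $\tau_v^{1/2}$ times column $v$ of $H$, which is supported on $c(v)$ and depends only on $h_v$. Whatever the values of $h_1,\dots,h_{v-1}$, it follows that
$$
\|\Psi^*h\|_F^2\ge\tau_v\,(2H_{c(v),v})^\top T_{c(v)}\,(2H_{c(v),v}).
$$
The map $h_v\mapsto2H_{c(v),v}$ has determinant two. Hence the $v$th successive block Schur complement of $\Psi\Psi^*$ has determinant at least $\tau_v^{a_v}\det T_{c(v)}$. Multiply over $v$, and apply the Rogers–Shephard inequality to (5). ∎

It matters that the lemma holds for every $T\in\mathcal T$. A vertex of high degree may belong to many of the sets $c(v)$, so the product of determinants can vary enormously over $\mathcal T$.

### 3.4. Finding a prior

We now construct a density on $\mathbb R^m$ that contains the reciprocals of the determinants in Lemma 3. It is an average over an imaginary sample, a device also used for the expected-posterior priors of Pérez & Berger (2002).

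**Lemma 4.** *Let $n\ge3k$ and $s=\lfloor n/2\rfloor$. There is a probability density $p$ on $\mathbb R^m$ such that, for every positive definite $T$,*
$$
p\{\pi(T)\}\ge(cs)^{m/2}e^{-sD(T,\Sigma_0)/2}\prod_vT_{vv}^{-a_v/2}(\det T_{c(v)})^{-1/2}.
$$

*Proof.* Let $f_a$ be the density on $\mathbb R^a$ proportional to $(1+\|w\|^2/a)^{-a}$, that is, the multivariate $t$ density with $a$ degrees of freedom. By Stirling's formula,
$$
f_a(w)\ge c^a(1+\|w\|^2/a)^{-a}.
$$
Let $U$ be the empirical covariance matrix of $s$ independent draws from $N_d(0,\Sigma_0)$. Since $s\ge k$, each $U_{c(v)}$ is almost surely positive definite. Draw $w_v$ from $f_{a_v}$, independently of each other and of $U$, and put
$$
y_v=U_{c(v),v}+(U_{vv}/s)^{1/2}(U_{c(v)})^{1/2}w_v.
$$
The conditional density of $y=(y_v)$ is
$$
p(y\mid U)=\prod_v(s/U_{vv})^{a_v/2}(\det U_{c(v)})^{-1/2}f_{a_v}(w_v),
$$
where $w_v$ is now regarded as a function of $y$ and $U$. Let $p(y)=\mathbb E\,p(y\mid U)$.

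Fix $y=\pi(T)$, and let $\mathbb E_T$ denote expectation when the $s$ draws come from $N_d(0,T)$. A change of measure and Jensen's inequality give
$$
\log p(y)\ge\mathbb E_T\log p(y\mid U)-sD(T,\Sigma_0)/2.
$$
By concavity, $\mathbb E_T\log U_{vv}\le\log T_{vv}$ and $\mathbb E_T\log\det U_{c(v)}\le\log\det T_{c(v)}$. It remains to show that $\mathbb E_T\log(1+\|w_v\|^2/a_v)\le C$.

Write $a=a_v$ and $q=s-a+1$. Since $3a\le2s+1$, we have $q\ge s/3$. Put
$$
\alpha=U_{vv}/T_{vv},\qquad\beta=T_{vv}\big/\{T_{v,c(v)}(U_{c(v)})^{-1}T_{c(v),v}\}.
$$
Standard properties of the Wishart distribution give $s\alpha\sim\chi^2_s$ and $s\beta\sim\chi^2_q$, and $\beta\le\alpha$ by the Cauchy–Schwarz inequality. Expanding the definition of $w_v$,
$$
\|w_v\|^2=\frac s\alpha\Big(\frac1\beta-2+\alpha\Big)\le s\max(1,\beta^{-2})\{(1-\beta)^2+\alpha-\beta\}.
$$
The expression in braces has expectation
$$
\frac{(a-1)^2+2q}{s^2}+\frac{a-1}s\le\frac{2a}s.
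$$
Consequently
$$
\mathbb E_T\log(1+\|w_v\|^2/a)\le\log3+2\,\mathbb E_T\log_+(1/\beta).
$$
Finally, $x\mapsto\log_+(1/x)$ is convex and $\chi^2_q/q$ is an average of $\chi^2_1$ variables. Hence $\mathbb E_T\log_+(1/\beta)\le\log3+\mathbb E\log_+(1/\chi_1^2)\le C$. ∎

### 3.5. Bounding the likelihood ratio

**Theorem 1.** *There is an absolute constant $C$ such that, for every graph $\mathcal G$, every $\Sigma_0\in\mathcal M$ and every $n\ge3\operatorname{col}(\mathcal G)$,*
$$
\operatorname{pr}(\Lambda>t)\le(C\kappa)^{m/2}e^{-t/24}\qquad(t>0).
$$
*In particular,*
$$
\mathbb E\,D(\hat\Sigma,\Sigma_0)\le\frac{12m\log(C\kappa)+24}{n}.
$$

*Proof.* For $t<3m$ the bound is trivial if $C\ge2$. So let $t\ge3m$ and $R=t/n$. Since $s\ge n/3$, we have $sR\ge m$.

Restrict the density of Lemma 4 to the points $\pi(T)$ with $T$ positive definite, and let $\mu$ be its image under $\pi(T)\mapsto\hat T$. Fix $\Sigma\in\mathcal M$ with $D(\Sigma,\Sigma_0)=R$. By Lemma 2(a),
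$$
\mu\{\Sigma':D(\Sigma,\Sigma')\le2\varepsilon R\}\ge\int_{\pi(\mathcal T)}p(y)\,dy.
$$
Apply Lemma 3 at a matrix that maximizes $\prod_v\det T_{c(v)}$ over $\mathcal T$, and apply Lemma 4 at every point of $\mathcal T$. The ratio of the two products of determinants is at least one. With Lemma 2(b), we obtain
$$
\int_{\pi(\mathcal T)}p(y)\,dy\ge(csR/m)^{m/2}e^{-(1+6\varepsilon)sR/2}\inf_{T\in\mathcal T}\prod_v(\tau_v/T_{vv})^{a_v/2}. \tag{6}
$$

We bound the two parts of the last product separately. Lemma 2(c) and $\Gamma\preceq2\kappa I$ give $\sum_va_vT_{vv}\le4\kappa(m+kR)\le8\kappa sR$. By the inequality between arithmetic and geometric means,
$$
\prod_vT_{vv}^{a_v}\le(8\kappa sR/m)^m. \tag{7}
$$

Next, let $L_0$ be the lower triangular Cholesky factor of $\Sigma_0$, and put $x_v=\tau_v/(L_0)_{vv}^2$. The denominator is a conditional variance, which is at least one by (4), so $x_v\le\tau_v$. The triangular matrix $L_0^{-1}L$ has diagonal entries $x_v^{1/2}$, whence
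$$
\sum_v\phi(x_v)\le\|L_0^{-1}L\|_F^2-\sum_v\log x_v-d=D(\Gamma,\Sigma_0)\le R.
$$
As $-\log x\le1+\phi(x)$, this yields
$$
\prod_v\tau_v^{a_v}\ge e^{-m-kR}. \tag{8}
$$

By (6)–(8), and since $s\le n/2$ and $k\le n/3$, Lemma 1 applies with $r=R/30$ and
$$
b=(C\kappa)^{-m/2}\exp\Big\{-\Big(\frac{11}{20}+\frac13\Big)\frac t2\Big\}.
$$
The tail bound follows because $29/30-11/20-1/3=1/12$. The estimate exists almost surely since $n\ge k$ (Højsgaard & Lauritzen, 2024, Corollary 2), and integrating the tail bound gives the expectation. ∎

The theorem can be inverted without prior knowledge of the condition number.

**Corollary 1.** *If $n\ge3\operatorname{col}(\mathcal G)$ and $0<\alpha<1$, then, with $C$ as in Theorem 1, the region*
$$
\big\{\Sigma\in\mathcal M:\ nD(\hat\Sigma,\Sigma)\le12m\log\{C\kappa(\Sigma)\}+24\log(1/\alpha)\big\}
$$
*has coverage probability at least $1-\alpha$ at every $\Sigma_0\in\mathcal M$.*

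*Proof.* Apply Theorem 1 with $t=12m\log(C\kappa)+24\log(1/\alpha)$. ∎

A planar graph has $k\le6$ and $m\le4d$. For $n\ge18$, its expected Stein loss per variable is therefore at most $C\log(2\kappa)/n$, however large $d$ is. For rectangular grids, $n\ge9$ suffices.

## 4. Bounds based on Gaussian comparison

### 4.1. Comparing with independent noise

The divergence $D(\Sigma_0,\hat\Sigma)$ measures the loss in predicting a new observation. It penalizes underestimated variances much more heavily than the Stein loss does, and needs a different argument.

Let $N$ be a $d\times d$ matrix with independent standard normal entries in the positions $(v,u)$ with $u\in c(v)$, and zeros elsewhere. Given a bounded set $\mathcal H\subset\mathbb S(\mathcal G)$, define the seminorm
$$
\Phi(A)=\sup_{H\in\mathcal H}|\langle H,A\rangle|.
$$
For a random variable $\xi$, write $|\xi|_t=(\mathbb E|\xi|^t)^{1/t}$. Put $k'=k+\log d$.

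We use two standard facts. First, a $\sigma$-Lipschitz function of a standard normal vector exceeds its mean by $\sigma x$ with probability at most $e^{-x^2/2}$. Secondly, if $\xi,\zeta$ are centred Gaussian vectors with $\operatorname{cov}\xi\preceq\operatorname{cov}\zeta$, then $\mathbb Ef(\xi)\le\mathbb Ef(\zeta)$ for convex $f$. This holds because $\zeta$ is distributed as $\xi$ plus independent centred noise.

The next proof starts with the usual decoupling of a Gaussian quadratic form (Arcones & Giné, 1993). The colouring order then decides which factor to condition on.

**Lemma 5.** *Let $Y$ be a centred Gaussian matrix with $d$ rows. Suppose that $\operatorname{var}\langle A,Y\rangle\le\sigma^2\|A\|_F^2$ for all $A$, and that $\mathbb EYY^\top\preceq\sigma^2rI$. Then, for $t\ge1$,*
$$
|\Phi(YY^\top-\mathbb EYY^\top)|_t\le C\sigma^2(r+k'+t)^{1/2}\,|\Phi(N)|_t.
$$

*Proof.* Let $\rho(Y)$ be the largest spectral norm among the $d$ submatrices of $Y$ with row sets $c(v)$. For a unit vector $z$, the variable $\|Y^\top z\|$ has mean at most $\sigma r^{1/2}$ and is a $\sigma$-Lipschitz function of a standard normal vector. The unit sphere in $\mathbb R^{c(v)}$ has a $1/2$-net with at most $5^k$ points. Hence
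$$
\operatorname{pr}\{\rho(Y)>2\sigma(r^{1/2}+x)\}\le d\,5^ke^{-x^2/2},
$$
and so $|\rho(Y)|_t\le C\sigma(r+k'+t)^{1/2}$.

By Jensen's inequality, we may replace $\mathbb EYY^\top$ by $Y'Y'^\top$ for an independent copy $Y'$. The matrices $Y_1=(Y+Y')/\sqrt2$ and $Y_2=(Y-Y')/\sqrt2$ are again independent copies of $Y$. For $H\in\mathbb S(\mathcal G)$, let $H_\downarrow$ be its lower triangular part with the diagonal halved. Then
$$
\langle H,YY^\top-Y'Y'^\top\rangle=2\langle H_\downarrow Y_2,Y_1\rangle+2\langle H_\downarrow Y_1,Y_2\rangle.
$$
Row $v$ of $H_\downarrow$ is supported on $c(v)$. Given $Y_2$, the linear form $H\mapsto\langle H_\downarrow Y_2,Y_1\rangle$ is therefore centred Gaussian with variance at most
$$
\sigma^2\|H_\downarrow Y_2\|_F^2\le\sigma^2\rho(Y_2)^2\|H_\downarrow\|_F^2\le\sigma^2\rho(Y_2)^2\operatorname{var}\langle H,N\rangle.
$$
The second term is treated in the same way, given $Y_1$. Comparison of covariances gives the bound $4\sigma|\rho(Y)|_t\,|\Phi(N)|_t$, as required. ∎

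### 4.2. Bounding both divergences

For $M>0$, we now take $\mathcal H$ to be the compact convex set
$$
\mathcal H=\{K-K_0:\ K\in\mathbb S(\mathcal G),\ K\succ0,\ D(\Sigma_0,K^{-1})\le M\}. \tag{9}
$$
Positivity of $K$ lets us bound the effect of $N$ by that of $NN^\top$, and Lemma 5 leads back from $NN^\top$ to $N$. The result is an inequality for $\mathbb E\Phi(N)$ in terms of itself.

**Lemma 6.** *For the set (9) and $t\ge1$,*
$$
|\Phi(N)|_t\le C\big\{(m+t)^{1/2}M^{1/2}+(k'+t)^{1/2}M\big\}.
$$

*Proof.* For $H=K-K_0\in\mathcal H$, put
$$
B_0=K_0^{1/2},\qquad B=B_0(\Sigma_0^{1/2}K\Sigma_0^{1/2})^{1/2},\qquad F=B-B_0.
$$
Then $K=BB^\top$, and $\|B_0\|\le1$ by (4). Since $(x^{1/2}-1)^2\le\phi(x)$, we have $\|F\|_F^2\le M$. The identity $H=BF^\top+FB_0$ gives $\|H\|_F\le2M^{1/2}+M$ and
$$
|\langle H,N\rangle|\le M^{1/2}\big(\langle K,NN^\top\rangle^{1/2}+\|N\|_F\big). \tag{10}
$$

Let $A=\mathbb ENN^\top=\operatorname{diag}(a_v)$. As $A\preceq kI$ and $\operatorname{tr}A=m$,
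$$
\langle H,A\rangle=2\langle A^{1/2}B_0,A^{1/2}F\rangle+\|A^{1/2}F\|_F^2\le m+2kM.
$$
Consequently, uniformly over $\mathcal H$,
$$
\langle K,NN^\top\rangle\le\|N\|_F^2+\Phi(NN^\top-A)+m+2kM.
$$

Let $w=\mathbb E\Phi(N)$, which is finite. Apply Lemma 5 with $Y=N$, $\sigma=1$, $r=k$ and $t=1$. Taking the supremum and then the expectation in (10), we get
$$
w\le(mM)^{1/2}+M^{1/2}\big(2m+2kM+Ck'^{1/2}w\big)^{1/2}\le3(mM)^{1/2}+Ck'^{1/2}M+w/2.
$$
Thus $w\le C\{(mM)^{1/2}+k'^{1/2}M\}$. Since $\Phi$ has Lipschitz constant at most $2M^{1/2}+M$, Gaussian concentration gives the stated moments. ∎

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal G$ be any graph, $\Sigma_0\in\mathcal M$ and $t\ge1$, and suppose that*
$$
n\ge C_1\kappa^2\{\operatorname{col}(\mathcal G)+\log d+t\}.
$$
*Then, with probability at least $1-e^{-t}$,*
$$
D(\Sigma_0,\hat\Sigma)+D(\hat\Sigma,\Sigma_0)\le C_1\kappa^2\,\frac{m+t}{n}.
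$$

*Proof.* Take $M=C_1\kappa^2(m+t)/n$ in (9). Apply Lemma 5 with $Y=X$, $\sigma^2=\kappa$ and $r=n$, and then Lemma 6. This gives
$$
|\Phi(S-\Sigma_0)|_t\le C\kappa n^{-1/2}\big\{(m+t)^{1/2}M^{1/2}+(k'+t)^{1/2}M\big\}\le2CC_1^{-1/2}M,
$$
which is at most $M/(2e)$ when $C_1$ is large. By Markov's inequality, $\Phi(S-\Sigma_0)\le M/2$ with probability at least $1-e^{-t}$.

On this event, (2) shows that $g(S,\Sigma)\le-M/2$ whenever $\Sigma\in\mathcal M$ and $D(\Sigma_0,\Sigma)=M$. The function $g$ is concave in $K$ and vanishes at $K_0$, so its maximum is attained at a point $\hat K$ with $\hat K-K_0\in\mathcal H$. By (1) and the likelihood equations, the sum of the two divergences equals $\langle\hat K-K_0,\Sigma_0-S\rangle$, which is at most $M/2$. ∎

### 4.3. Identifying the constant

When $n$ is also large compared with the maximal degree $\Delta$, both losses have the value predicted by classical asymptotics, even though $n$ may be far smaller than $d$.

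We use Theorem 1.1 of Bandeira & van Handel (2016). It states that a symmetric $d\times d$ matrix with independent $N(0,b_{uv}^2)$ entries on and above the diagonal has expected spectral norm at most
$$
C\Big\{\max_u\Big(\sum_vb_{uv}^2\Big)^{1/2}+\max_{u,v}|b_{uv}|\,(\log d)^{1/2}\Big\}.
$$

**Theorem 3.** *Consider a sequence of graphs, matrices $\Sigma_0\in\mathcal M$ and sample sizes such that $m\to\infty$ and $n/\{\kappa^4(\Delta+\log d)\}\to\infty$. Then, in probability,*
$$
\frac nm\,D(\hat\Sigma,\Sigma_0)\to1,\qquad\frac nm\,D(\Sigma_0,\hat\Sigma)\to1.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbb S_0=\Sigma_0^{1/2}\mathbb S(\mathcal G)\Sigma_0^{1/2}$, and put
$$
Z=\Pi\{K_0^{1/2}(S-\Sigma_0)K_0^{1/2}\},\qquad\eta=\|Z\|.
$$

We first show that $\eta\to0$ in probability. We have $\eta=\Phi(S-\Sigma_0)$ for the set $\mathcal H=\{K_0^{1/2}\Pi(xx^\top)K_0^{1/2}:\|x\|=1\}$. For this set, $\Phi(N)\le\kappa\|N'\|$, where
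$$
N'=K_0^{1/2}\,\Pi(K_0^{1/2}NK_0^{1/2})\,K_0^{1/2}\in\mathbb S(\mathcal G).
$$
By (4), the map $N\mapsto N'$ is a contraction in Frobenius norm. For $H\in\mathbb S(\mathcal G)$ it follows that
$$
\operatorname{var}\langle H,N'\rangle\le\|H\|_F^2\le\operatorname{var}\langle H,N+N^\top\rangle.
$$
Hence $\mathbb E\|N'\|\le\mathbb E\|N+N^\top\|\le C(\Delta+\log d)^{1/2}$. Since $k\le\Delta+1$, Lemma 5 gives
$$
\mathbb E\eta\le C\kappa^2\{(\Delta+\log d)/n\}^{1/2}\to0.
$$

Next, suppose that $\eta\le1/4$, and define for $0\le u\le2$
$$
f(u)=\sup\{-D(I,A^{-1})-u\langle A-I,Z\rangle:\ A\in\mathbb S_0,\ A\succ0\}.
$$
By (2), $f(1)=D(\hat\Sigma,\Sigma_0)$, with maximizer $\hat A=\Sigma_0^{1/2}\hat K\Sigma_0^{1/2}$. Let $z_i$ be the eigenvalues of $Z$. Choosing $A=I-uZ$ gives a lower bound for $f(u)$, and dropping the constraint $A\in\mathbb S_0$ gives an upper bound:
$$
u^2\|Z\|_F^2-\sum_i\phi(1-uz_i)\le f(u)\le\sum_i\phi(1+uz_i).
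$$
Thus $f(u)=\{u^2/2+O(\eta)\}\|Z\|_F^2$, uniformly in $u$.

By (1), the sum of the two divergences is $J=-\langle\hat A-I,Z\rangle$, and $f(u)\ge f(1)+(u-1)J$. Taking $u=1\pm\eta^{1/2}$ yields $J=\{1+O(\eta^{1/2})\}\|Z\|_F^2$. Each divergence is therefore $\{1/2+O(\eta^{1/2})\}\|Z\|_F^2$.

Finally, $Z$ is the average of $n$ independent copies of $\Pi(xx^\top-I)$ with $x\sim N_d(0,I)$. In an orthonormal basis of $\mathbb S_0$, this vector has $m$ uncorrelated centred coordinates, each with variance 2 and fourth moment at most 60. Expanding the square shows that $n\|Z\|_F^2/(2m)$ has mean one and variance at most $15/n+2/m$. The result follows. ∎

## 5. Two examples

### 5.1. Dependence on the condition number

For decomposable graphs, the distribution of $\Lambda$ does not depend on $\Sigma_0$. For general graphs the term $m\log\kappa$ in Theorem 1 is needed, even when all degrees are at most three. The construction below contracts edges by giving them large weights, an idea familiar from Colin de Verdière (1998).

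**Proposition 1.** *For every $n\ge12$ there is a graph of maximal degree three, so that $n\ge3\operatorname{col}(\mathcal G)$, and a family of matrices $\Sigma_0\in\mathcal M$ with $\kappa\to\infty$, along which*
$$
\operatorname{pr}\{\Lambda\ge(m\log\kappa)/41\}\to1.
$$

*Proof.* Let $r=2n$. The vertices are the pairs $(i,j)$ of distinct elements of $\{1,\dots,r\}$. For each $i$, connect the vertices $(i,\cdot)$ by a path. Also join $(i,j)$ to $(j,i)$. Then $m\le5r^2/2=10n^2$.

Let $L$ be the Laplacian of the union of the paths. Let the $r$ columns of $U$ be the normalized indicator vectors of the paths; they form an orthonormal basis of the kernel of $L$. Take $K_0=I+\theta L$ and let $\theta\to\infty$. Then
$$
\log\kappa=\log\theta+O(1),\qquad\Sigma_0^{1/2}=UU^\top+O(\theta^{-1/2}).
$$

Write $X=\Sigma_0^{1/2}Y$, where $Y$ has independent standard normal entries. Choose an $r\times r$ orthogonal projection $B$ of rank $n$ such that $BU^\top Y=0$. Let $H\in\mathbb S(\mathcal G)$ have diagonal entries $B_{ii}$ on path $i$, entry $(r-1)B_{ij}$ on the edge joining $(i,j)$ to $(j,i)$, and zeros elsewhere. Then $U^\top HU=B$, so $K=K_0+\theta^{1/4}H$ satisfies
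$$
\Sigma_0^{1/2}K\Sigma_0^{1/2}=I+\theta^{1/4}UBU^\top+O(\theta^{-1/4}).
$$
This matrix is positive definite for large $\theta$. For each fixed $Y$, (2) gives
$$
\Lambda\ge ng(S,K^{-1})=n^2\log(1+\theta^{1/4})+o(1).
$$
Hence $\liminf\Lambda/(m\log\kappa)\ge1/40$ almost surely. ∎

### 5.2. Vertices of high degree

The colouring number controls the order of the upper bounds, but it does not determine the constant.

**Proposition 2.** *There are graphs with colouring number three, and matrices $\Sigma_0\in\mathcal M$ with bounded $\kappa$, such that $\Lambda/m\le43/45+o_p(1)$ whenever $n/\log d\to\infty$ and $n/d\to0$.*

*Proof.* Join each vertex of $h=\{1,2\}$ to all of $3,\dots,d$, so that $m=3d-4$. Let $\Sigma_0$ have unit diagonal and
$$
(\Sigma_0)_{13}=(\Sigma_0)_{23}=2^{-1/2},\qquad(\Sigma_0)_{12}=1/2,
$$
with all other correlations zero. Then $\Sigma_0\in\mathcal M$, and $\kappa$ does not depend on $d$.

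Let $T$ agree with $S$ on the diagonal and the edges, and set $T_{12}=1/4$. Complete $T$ so that the variables $3,\dots,d$ are conditionally independent given $h$. Their conditional variances are $S_{vv}-z_v$, where $z_v=S_{vh}(T_h)^{-1}S_{hv}$. In probability, this variance tends to $1/5$ for $v=3$, while $S_{vv}\to1$ and $z_v\to0$ uniformly in $v>3$. Thus $T$ is positive definite with probability tending to one, and (3) gives
$$
\frac\Lambda n\le D(T,\Sigma_0)=O_p(1)+\sum_{v>3}\big\{\phi(S_{vv})-\log(1-z_v/S_{vv})\big\}.
$$
The sum equals $\{1+o_p(1)\}\sum_{v>3}\{(S_{vv}-1)^2/2+z_v\}$.

Given the observations on $h$, the variables $n\{(S_{vv}-1)^2/2+z_v\}$ for $v>3$ are independent and identically distributed, with variance $O_p(1)$. Their mean is $1+\operatorname{tr}\{(T_h)^{-1}S_h\}$, which tends to $1+28/15=43/15$. Since $n/d\to0$ and $m/d\to3$, the claim follows. ∎

## 6. Discussion

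The vertex ordering that gives Højsgaard & Lauritzen (2024) a starting value for neighbourhood coordinate descent also gives a statistical guarantee for the limit of that algorithm. In a correct model, three times the sample size in their existence condition bounds the expected Stein loss by a multiple of $m\log(2\kappa)/n$. A larger sample, of order $\kappa^2\{\operatorname{col}(\mathcal G)+\log d\}$, controls the predictive loss as well.

The factor three cannot in general be reduced below one, since the estimate for a complete graph does not exist when $n<\operatorname{col}(\mathcal G)$. We have not settled the range $\operatorname{col}(\mathcal G)\le n<3\operatorname{col}(\mathcal G)$, nor whether $\log d$ is needed in Theorem 2. The numerical constants and the powers of $\kappa$ in Section 4 have not been optimized, and Corollary 1 would need sharper constants for practical use.
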